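# Trimmed Means for Fuzzy Set-Valued Data: From Casewise to Levelwise Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** The fuzzy trimmed mean that discards $f<n/2$ out of $n$ distinct observations is known to have finite sample breakdown point $(f+1)/n$ in an $L^2$-type metric. This guarantee concerns whole observations and fails in the supremum metric. A trimmed mean for convex fuzzy sets of $\mathbb R^p$ is constructed here which is robust at each level separately. If at most $f$ of the $\alpha$-levels are replaced, its $\alpha$-level stays within an explicit, dimension-free distance of the mean of any $n-f$ intact ones, whatever happens at the other levels. It attains the breakdown point $(f+1)/n$ in every $L^q$-type Hausdorff metric in which the sample has finite diameter, and also when different observations are contaminated at different levels. The largest levelwise breakdown point, defined uniformly over samples of bounded diameter, is shown to be $\lceil n/2\rceil/n$ in general and $\lceil n/(p+1)\rceil/n$ for estimators computed level by level. For $p\ge2$ it is $1/n$ for estimators that commute with the addition of a fuzzy set. The new estimator therefore has to give up that property, but it is equivariant under similarities of $\mathbb R^p$.

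**Keywords** Robust location · Finite sample breakdown point · Levelwise contamination · Hausdorff metric · Random fuzzy sets

**Mathematics Subject Classification** 62G35 · 03E72 · 52A35

## 1 Introduction

The Aumann-type mean of fuzzy set-valued data can be ruined by one outlier, and trimming is a standard remedy. The impartial trimmed mean of Cuesta-Albertos and Fraiman (2006) averages the subsample of prescribed size with least variance. It was brought to fuzzy numbers by Colubi and González-Rodríguez (2015), and to fuzzy sets of $\mathbb R^p$ by Sinova, Van Aelst and Terán (2021). Theorem 7 of the latter paper shows that, if $f<n/2$ out of $n$ distinct observations are trimmed, the finite sample breakdown point is $(f+1)/n$. Later robustness results cover much more general spaces (see Schötz, 2025, and Bartl et al., 2025). They also treat each observation as one point of a space with one fixed metric.

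A fuzzy set, however, is a nested family of $\alpha$-levels, and each level has its own interpretation. One respondent may report an aberrant core and another an aberrant support. Then most observations may be partly wrong although most values are correct at every level. This resembles the cellwise contamination of Alqallaf et al. (2009), which estimators confined to the affine span of the data resist poorly (Raymaekers and Rousseeuw, 2024). The natural response is to trim different observations at different levels, but the resulting sets need not be nested.

For $p=1$ the difficulty is absent, since the medians of the endpoints define a fuzzy number (Sinova et al., 2012). For $p\ge2$, pointwise medians of support functions need not be support functions. Analogues of halfspace depth regions are nested, but they meet the familiar threshold $1/(p+1)$ (see Donoho and Gasko, 1992).

The purpose of this paper is to obtain the breakdown value of Sinova et al. (2021) at every level, in every dimension and for every $f<n/2$. The main result is an error bound at level $\alpha$ which involves only the intact $\alpha$-levels and is optimal up to the factor $1+2e$. It implies the classical breakdown statement in the metrics $D_\theta$ and $\mathbf d_2$ used by those authors, without assumptions on ties. To our knowledge, no fuzzy-valued estimator with such a bound was available for $p\ge2$ and $f\ge n/(p+1)$.

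Three known ideas enter the construction. Subsamples are assessed by their resilience, in the sense of Steinhardt et al. (2018). Neighbourhoods of different radii are intersected, as in Lepskii (1990). The analysis uses a randomly shifted geometric grid, as in online bidding (Chrobak et al., 2008).

Section 2 fixes the setting and the notions of breakdown. The estimator and its properties are presented in Section 3. Section 4 determines the best possible breakdown points, and shows that the estimator can in general be neither computed level by level nor equivariant under fuzzy translations. Section 5 contains two examples and Section 6 some final comments. All proofs are collected in the supplementary material at the end.

## 2 The fuzzy setting

### 2.1 The space $\mathcal F_c(\mathbb R^p)$

An element $\tilde U$ of $\mathcal F_c(\mathbb R^p)$ is identified with its levels $\tilde U_\alpha$, $\alpha\in(0,1]$. These are nonempty compact convex sets, subject only to the condition $\tilde U_\alpha=\bigcap_{\gamma<\alpha}\tilde U_\gamma$ (Negoita and Ralescu, 1975). In particular, they are left-continuous in $\alpha$ for the Hausdorff metric $d_H$. Sums and products by scalars are levelwise Minkowski operations. A fuzzy set whose levels all coincide is called *crisp*.

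Write $\mathbb B$ for the closed unit ball and $\|K\|=d_H(K,\{\mathbf 0\})$. The support function of $K$ is $s_K(\mathbf u)=\max_{\mathbf z\in K}\langle\mathbf u,\mathbf z\rangle$, and $s_{\tilde U}(\alpha,\cdot)$ denotes that of $\tilde U_\alpha$. Recall that $d_H(K,K')=\max_{\|\mathbf u\|=1}|s_K(\mathbf u)-s_{K'}(\mathbf u)|$. For $1\le q\le\infty$, let

$$\mathbf d_q(\tilde U,\tilde V)=\big\|\alpha\mapsto d_H(\tilde U_\alpha,\tilde V_\alpha)\big\|_{L^q(0,1]}\in[0,\infty].$$

By left-continuity, $\mathbf d_\infty$ is the supremum over all levels.

The class $\mathcal F_c^2(\mathbb R^p)$ consists of the fuzzy sets with $s_{\tilde U}\in L^2((0,1]\times\mathbb S^{p-1})$, the sphere having its uniform probability. Equivalently, $\|\tilde U_\alpha\|$ is square integrable, because $\|K\|^2/(2p)\le\int s_K^2\le\|K\|^2$. Throughout, $D$ is any metric on this class such that

$$c_1\|s_{\tilde U}-s_{\tilde V}\|_{L^2}\le D(\tilde U,\tilde V)\le c_2\,\mathbf d_2(\tilde U,\tilde V)$$

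for some $c_1,c_2>0$. This covers both metrics named by Sinova et al. (2021), namely $\mathbf d_2$ and the Hilbertian mid/spread metric $D_\theta$ of Trutschnig et al. (2009).

For a sample $\tilde{\mathbf y}=(\tilde y_1,\dots,\tilde y_n)$, $n\ge2$, and a nonempty index set $E$, put

$$\bar y_E=\frac1{\#E}\sum_{i\in E}\tilde y_i,\qquad M_E(\alpha)=(\bar y_E)_\alpha,\qquad \operatorname{diam}_q(E)=\max_{i,j\in E}\mathbf d_q(\tilde y_i,\tilde y_j).$$

### 2.2 Casewise and levelwise breakdown

**Definition 1** A **location estimator** is a map $T$ from samples of size $n$ to $\mathcal F_c(\mathbb R^p)$ such that $T(\tilde U,\dots,\tilde U)=\tilde U$. It is **computed level by level** if $T(\tilde{\mathbf y})_\alpha$ depends only on $\alpha$ and the $\alpha$-levels of the sample. It is **fuzzy translation equivariant** if $T(\tilde y_1+\tilde U,\dots,\tilde y_n+\tilde U)=T(\tilde{\mathbf y})+\tilde U$ for all $\tilde{\mathbf y}$ and $\tilde U$.

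**Definition 2** (Donoho and Huber, 1983) The **finite sample breakdown point** $\operatorname{fsbp}(T,\tilde{\mathbf x},d)$ is the least $k/n$ such that $\sup d(T(\tilde{\mathbf x}),T(\tilde{\mathbf y}))=\infty$, where $\tilde{\mathbf y}$ arises from $\tilde{\mathbf x}$ by replacing at most $k$ observations.

The robustness of the usual fuzzy trimmed mean depends on the metric in which it is assessed.

**Proposition 1** *Let $2<q\le\infty$, and let $\tilde{\mathbf x}$ be a sample of distinct elements of $\mathcal F_c^2(\mathbb R^p)$ with finite $\mathbf d_q$-diameter. If $T$ averages a subsample of size $h\ge2$ with least $D_\theta$-variance, then $\operatorname{fsbp}(T,\tilde{\mathbf x},\mathbf d_q)=1/n$.*

**Definition 3** Let $\mathcal N_k(\tilde{\mathbf x})$ be the set of samples $\tilde{\mathbf y}$ such that $\#\{i:(\tilde y_i)_\alpha\ne(\tilde x_i)_\alpha\}\le k$ for every $\alpha$. Put

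$$b_k(T,\Delta)=\sup\Big\{\mathbf d_\infty(T(\tilde{\mathbf x}),T(\tilde{\mathbf y})):\ \max_{i,j}\mathbf d_\infty(\tilde x_i,\tilde x_j)\le\Delta,\ \tilde{\mathbf y}\in\mathcal N_k(\tilde{\mathbf x})\Big\}.$$

The **levelwise breakdown point** $\operatorname{lbp}(T)$ is the least $k/n$ such that $b_k(T,\Delta)=\infty$ for some finite $\Delta$.

Here the contaminated observations may change with the level, and every level of the estimate is controlled. Moreover, the control may depend on the dispersion of the clean observations but not on their size. This uniformity matters: at a fixed sample, nestedness already confines a modified level to any intact level below it.

## 3 Levelwise trimmed means for fuzzy set-valued data

Fix an integer $0\le f<n/2$, for instance $f=\lfloor n\beta\rfloor$ with $\beta<1/2$. Let $h=n-f$, let $\mathcal E$ be the family of subsets of $\{1,\dots,n\}$ of size $h$, and put

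$$\kappa=1+2e<6.44 .$$

**Definition 4** The **radius** of $E\in\mathcal E$ at level $\alpha$ is

$$r_E(\alpha)=\max\{d_H(M_F(\alpha),M_E(\alpha)):F\subset E,\ \#F\ge h-f\}.$$

Let $r(\alpha)=\min_{E\in\mathcal E}r_E(\alpha)$. The **raw trimmed level** $R_\alpha$ is the Minkowski average of the sets $M_E(\alpha)$ over those $E$ attaining this minimum.

The raw levels need not be nested, but an approximate inclusion holds. If $E,E'\in\mathcal E$, then $F=E\cap E'$ has at least $h-f$ elements, and $M_F(\alpha)\subset M_F(\gamma)$ for $\gamma\le\alpha$. Hence

$$M_E(\alpha)\subset M_{E'}(\gamma)+\big(r_E(\alpha)+r_{E'}(\gamma)\big)\mathbb B\qquad(\gamma\le\alpha).\tag{1}$$

The next lemma turns such pairwise inclusions into a simultaneous one. Its constants depend neither on the dimension nor on the number of levels or the ratios between the radii.

**Lemma 1** *Let $(\gamma_a,M_a,r_a)_{a\in A}$ be a family of real numbers $\gamma_a$, nonempty compact convex sets $M_a\subset\mathbb R^p$ and radii $r_a\ge0$. Suppose that $M_a\subset M_b+(r_a+r_b)\mathbb B$ whenever $\gamma_b\le\gamma_a$. Then, for every $a\in A$ and $\mathbf z\in M_a$, there is $\mathbf z'$ such that*

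$$\|\mathbf z'-\mathbf z\|\le3r_a\qquad\text{and}\qquad\mathbf z'\in\bigcap_{b:\,\gamma_b\le\gamma_a}(M_b+\kappa r_b\mathbb B).$$

Let $Q=\mathbb Q\cap(0,1]$, and let $\Pi_K$ denote the Euclidean projection onto $K$.

**Definition 5** For $\alpha\in Q$, put

$$O_\alpha=\bigcap_{\gamma\in Q,\,\gamma\le\alpha}\ \bigcap_{E\in\mathcal E}\big(M_E(\gamma)+\kappa r_E(\gamma)\mathbb B\big),\qquad J_\alpha=\overline{\operatorname{conv}}\bigcup_{\gamma\in Q,\,\gamma\ge\alpha}\Pi_{O_\gamma}(R_\gamma).$$

The **levelwise trimmed mean** $T_f(\tilde{\mathbf y})$ has levels

$$T_f(\tilde{\mathbf y})_\alpha=\bigcap_{\gamma\in Q,\,\gamma<\alpha}J_\gamma,\qquad\alpha\in(0,1].$$

**Theorem 1** *$T_f(\tilde{\mathbf y})$ is a well-defined element of $\mathcal F_c(\mathbb R^p)$ for every sample. If the levels of the observations are random compact convex sets, so are the levels of the estimate.*

### 3.1 Equivariance properties for levelwise trimmed means

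**Proposition 2** *$T_f$ is invariant under permutations of the sample. It commutes with every map $\mathbf z\mapsto\lambda A\mathbf z+\mathbf c$, where $\lambda\in\mathbb R$, $A$ is orthogonal and $\mathbf c\in\mathbb R^p$. If the sets $R_\alpha$, $\alpha\in Q$, are nested, then $J_\alpha=R_\alpha$ on $Q$.*

Thus nested raw levels are left unchanged. In particular, crisp data have a crisp estimate, and point data have a point estimate.

### 3.2 Algorithmic computation of levelwise trimmed means

For data with finitely many different levels, Definition 5 amounts to the following procedure.

**Step 1.** At each level, compute the radii and the raw trimmed level $R$.

**Step 2.** From the support to the core, intersect the sets $M_E+\kappa r_E\mathbb B$ cumulatively, obtaining the sets $O$.

**Step 3.** From the core to the support, take the convex hull of $\Pi_O(R)$ and the level just constructed.

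Step 1 is a search over subsamples, as for the exact impartial trimmed mean. No polynomial running time is claimed.

### 3.3 Robustness and consistency properties of levelwise trimmed means

Define the diameter and the largest directional variance of $E$ at level $\alpha$ by

$$\Delta_E(\alpha)=\max_{i,j\in E}d_H((\tilde y_i)_\alpha,(\tilde y_j)_\alpha),\qquad\sigma_E^2(\alpha)=\max_{\|\mathbf u\|=1}\frac1h\sum_{i\in E}\big(s_{\tilde y_i}(\alpha,\mathbf u)-s_{\bar y_E}(\alpha,\mathbf u)\big)^2 .$$

The following two theorems are the main results.

**Theorem 2** *Let $p\ge1$ and $0\le f<n/2$. For every sample in $\mathcal F_c(\mathbb R^p)$, every $E\in\mathcal E$ and every $\alpha\in(0,1]$,*

$$d_H\big(T_f(\tilde{\mathbf y})_\alpha,M_E(\alpha)\big)\le\kappa\,r_E(\alpha)\le\kappa\min\Big\{\frac f{n-f}\,\Delta_E(\alpha),\ \sqrt{\frac f{n-2f}}\,\sigma_E(\alpha)\Big\}.\tag{2}$$

*Moreover, for all $1\le q\le\infty$,*

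$$\mathbf d_q(T_f(\tilde{\mathbf y}),\bar y_E)\le\kappa\,\frac{n-f}{n-2f}\operatorname{diam}_q(E).\tag{3}$$

*If $f\ge1$, no estimator satisfies any of the error bounds in (2) for all samples with a constant smaller than $1$ in place of $\kappa$.*

*Remark 1* By (2), if $h$ observations share the same $\alpha$-level, the estimate has exactly that level. In particular, $T_f$ is a location estimator. It also follows that $T_0$ is the Aumann-type sample mean, and that $T_f$ maps samples in $\mathcal F_c^2(\mathbb R^p)$ into that class.

**Theorem 3** *Let $p\ge1$ and $0\le f<n/2$.*

*(i) If $\tilde{\mathbf x}$ and $\tilde{\mathbf y}$ differ at level $\alpha$ in at most $f$ observations, then, regardless of their other levels,*

$$d_H\big(T_f(\tilde{\mathbf x})_\alpha,T_f(\tilde{\mathbf y})_\alpha\big)\le\frac{2\kappa f}{n-f}\max_{i,j}d_H((\tilde x_i)_\alpha,(\tilde x_j)_\alpha).$$

*(ii) $\operatorname{lbp}(T_f)=(f+1)/n$.*

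*(iii) $\operatorname{fsbp}(T_f,\tilde{\mathbf x},D)=(f+1)/n$ for every sample in $\mathcal F_c^2(\mathbb R^p)$. For each $1\le q\le\infty$, also $\operatorname{fsbp}(T_f,\tilde{\mathbf x},\mathbf d_q)=(f+1)/n$ for every sample of finite $\mathbf d_q$-diameter.*

As $f$ varies, (iii) gives all the values in Theorem 7 of Sinova et al. (2021), including the maximal one.

When the trimmed fraction vanishes, the Aumann-type mean $\tilde E(\mathcal X)$ of Puri and Ralescu (1986) is recovered uniformly over the levels.

**Theorem 4** *Let $\mathcal X_1,\mathcal X_2,\dots$ be independent copies of a random fuzzy set $\mathcal X$ in $\mathcal F_c(\mathbb R^p)$ with $\mathbb E\sup_\alpha\|\mathcal X_\alpha\|<\infty$, and let $f_n/n\to0$. Then, almost surely,*

$$\sup_{\tilde{\mathbf y}\in\mathcal N_{f_n}(\mathcal X_1,\dots,\mathcal X_n)}\mathbf d_\infty\big(T_{f_n}(\tilde{\mathbf y}),\tilde E(\mathcal X)\big)\longrightarrow0 .$$

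## 4 Maximal breakdown points for fuzzy set-valued data

The Aumann-type mean is computed level by level and is fuzzy translation equivariant. The next result gives the exact cost of retaining either property.

**Theorem 5** *The maximum of $\operatorname{lbp}(T)$ is*

*(i) $\lceil n/2\rceil/n$ over all location estimators, and it is attained by $T_{\lceil n/2\rceil-1}$;*

*(ii) $\lceil n/(p+1)\rceil/n$ over the location estimators computed level by level;*

*(iii) $\lceil n/2\rceil/n$ if $p=1$, and $1/n$ if $p\ge2$, over the fuzzy translation equivariant location estimators.*

Part (ii) adapts to sets the classical simplex and Helly arguments used for depth regions and vector consensus (Donoho and Gasko, 1992; Vaidya and Garg, 2013). Part (iii) has a different origin. It assumes no continuity, no scale equivariance and no representation as a weighted mean.

The obstruction in (iii) persists when whole observations are replaced, if bounds such as (3) are required in several metrics.

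**Theorem 6** *Let $p\ge2$, $m\ge2$ and $0\le k<n$, and let $q_1,\dots,q_m\in[1,\infty]$ be distinct. A fuzzy translation equivariant location estimator $T$ and a finite constant $b$ satisfying*

$$\mathbf d_{q_j}(T(\tilde{\mathbf y}),\bar y_E)\le b\operatorname{diam}_{q_j}(E)\tag{4}$$

*for all samples, all $E$ with $\#E=n-k$ and all $j\le m$ exist if and only if $mk<n$.*

*Remark 2* The impossibility proofs use only fuzzy sets with finitely many different levels. They therefore apply to estimators defined just on $\mathcal F_c^2(\mathbb R^p)$.

## 5 Illustrative examples

Take $n=3$, $f=1$ and $p=2$. The radius of a pair is then half the Hausdorff distance between its members.

*Example 1.* Let the levels of $\tilde U$ be the centred discs of radii $L$, $3L$ and $5L$ on $(2/3,1]$, $(1/3,2/3]$ and $(0,1/3]$, respectively. Obtain $\tilde y_i$ by increasing the $i$th radius by $L$. Every observation is contaminated, but only one at each level, so $T_1(\tilde{\mathbf y})=\tilde U$. A weighted mean $\sum_iw_i\tilde y_i$ has error $w_iL$ on the $i$th interval, and hence $\mathbf d_2$-error at least $L/3$. This applies to the trimmed mean of Sinova et al. (2021) and to the M-estimators covered by their representer theorem.

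*Example 2.* Let all sets lie on the first axis. Take the levels $\{0\},\{2\},\{5\}$ for $\alpha>1/2$, and $[-10,0],[2,5],[2,5]$ for $\alpha\le1/2$. The raw levels are $\{1\}$ and $[2,5]$, which are not nested. Here $O_\alpha=[2,5]$ at all levels, so the estimate has levels $\{2\}$ and $[2,5]$.

## 6 Concluding Remarks

The breakdown point of the fuzzy trimmed mean can be achieved at all levels at once, in any dimension, with an error governed by the intact data at the level concerned. For $p\ge2$ this requires abandoning fuzzy translation equivariance as soon as $f\ge1$. It also requires sharing information between levels as soon as $f\ge n/(p+1)$.

The best constant in (2) has only been located in $[1,1+2e]$. It also remains open whether a levelwise bound holds with the $L^2(\mathbb S^{p-1})$ distance in place of $d_H$ on both sides. Efficient computation and limit distributions are further problems.

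## SUPPLEMENTARY MATERIAL: Proofs

**Proof of Proposition 1.** Let $E$ be an optimal subsample. Its variance $v$ is positive. Choose $i\in E$ with $\tilde x_i\ne\bar x_E$, and let $\tilde z=\bar x_{E\setminus\{i\}}$. Replacing $\tilde x_i$ by $\tilde z$ decreases the sum of squared deviations in $E$ by $\frac{h-1}hD_\theta(\tilde x_i,\tilde z)^2>0$.

Fix $2<a<q$. For $L>1$, let $\tilde W^L$ have levels $L\mathbb B$ for $\alpha\le L^{-a}$ and $\{\mathbf 0\}$ otherwise. As $L\to\infty$, its distance to $\{\mathbf 0\}$ tends to zero in $D_\theta$ and to infinity in $\mathbf d_q$.

Replace $\tilde x_i$ by $\tilde z+\tilde W^L$. For large $L$, the variance of $E$ is below $v$, whereas subsamples omitting $i$ have variance at least $v$. Thus every optimal subsample contains $i$. The estimate is therefore $\tilde W^L/h$ plus a convex combination of the original observations. That combination is at bounded $\mathbf d_q$-distance from $T(\tilde{\mathbf x})$, so the estimate diverges. ∎

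**Proof of Lemma 1.** Replacing all radii $r_b$ by $r_b+\eta$, with $\eta>0$, preserves the hypothesis. The required conditions on $\mathbf z'$ are closed, and the first confines it to a compact ball. By the finite intersection property, it suffices to treat finitely many indices with positive radii.

Number these indices $0,\dots,N$ in nonincreasing order of $\gamma$, with $a$ first. Then

$$M_i\subset M_j+(r_i+r_j)\mathbb B\qquad(i\le j).$$

For $\omega\in[0,1)$, let $\hat r_j$ be the smallest number of the form $e^{\ell+\omega}$, $\ell\in\mathbb Z$, which is at least $r_j$. If $\omega$ is uniform, then $\log(\hat r_j/r_j)$ is uniform on $[0,1)$, so

$$\int_0^1\hat r_j\,d\omega=(e-1)r_j .$$

Put $i_0=0$ and $\mathbf z_0=\mathbf z$. Given $i_l$, let $i_{l+1}$ be the first later index whose rounded radius is smaller than $\hat r_{i_l}$, and let $\mathbf z_{l+1}$ be the projection of $\mathbf z_l$ onto $M_{i_{l+1}}$. Stop when there is no such index, and call the last point $\mathbf z(\omega)$. By construction,

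$$\|\mathbf z_{l+1}-\mathbf z_l\|\le r_{i_l}+r_{i_{l+1}},\qquad r_{i_{l+s}}\le e^{-s}\hat r_{i_l}.$$

Consequently,

$$\|\mathbf z(\omega)-\mathbf z_l\|\le r_{i_l}+2\sum_{s\ge1}r_{i_{l+s}}\le r_{i_l}+\frac{2\hat r_{i_l}}{e-1}.\tag{5}$$

Given $j$, take the last $l$ with $i_l\le j$. Then $\hat r_{i_l}\le\hat r_j$ and $\operatorname{dist}(\mathbf z_l,M_j)\le r_{i_l}+r_j$. Together with (5), this gives

$$\operatorname{dist}(\mathbf z(\omega),M_j)\le r_j+\frac{2e}{e-1}\hat r_j.\tag{6}$$

The sequence $(i_l)$ changes at only finitely many values of $\omega$, so $\mathbf z(\omega)$ is a step function. Set $\mathbf z'=\int_0^1\mathbf z(\omega)\,d\omega$. The distance to a convex set is a convex function. Integrating (5) with $l=0$ therefore gives $\|\mathbf z'-\mathbf z\|\le3r_0$, and integrating (6) gives $\operatorname{dist}(\mathbf z',M_j)\le(1+2e)r_j$. ∎

**Proof of Theorem 1.** By (1), Lemma 1 applies to the family $(\gamma,M_E(\gamma),r_E(\gamma))$ indexed by $Q\times\mathcal E$. Hence $O_\gamma$ is nonempty, and

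$$M_E(\gamma)\subset O_\gamma+3r_E(\gamma)\mathbb B\qquad(\gamma\in Q,\ E\in\mathcal E).\tag{7}$$

The sets $O_\gamma$ are compact, convex and nonincreasing in $\gamma$, so $J_\gamma\subset O_\gamma$. The sets $J_\gamma$ are therefore nonempty, compact, convex and nonincreasing. Their intersections from the left are the levels of a fuzzy set.

For measurability, $M_E(\gamma)$ and $r_E(\gamma)$ are continuous functions of the $\gamma$-levels of the sample, and $R_\gamma$ is a Borel function of them. Since $(K,\mathbf z)\mapsto\Pi_K(\mathbf z)$ is continuous, so is $(K,R)\mapsto\Pi_K(R)$ in the Hausdorff metric. Finally, countable intersections, closures of countable unions and closed convex hulls of random closed sets in $\mathbb R^p$ are random closed sets (Molchanov, 2017, Chapter 1). ∎

**Proof of Proposition 2.** Permutations only relabel $\mathcal E$. A similarity multiplies all radii by $|\lambda|$, and commutes with Minkowski averages, intersections, projections and convex hulls. The case $\lambda=0$ is immediate.

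Suppose that the raw levels are nested. For $\gamma\le\alpha$ in $Q$, (1) gives $R_\alpha\subset R_\gamma\subset M_E(\gamma)+2r_E(\gamma)\mathbb B$. Thus $R_\alpha\subset O_\alpha$, the projections have no effect, and $J_\alpha=R_\alpha$. ∎

**Proof of Theorem 2.** Let $\gamma\in Q$. On the one hand,

$$J_\gamma\subset O_\gamma\subset M_E(\gamma)+\kappa r_E(\gamma)\mathbb B .$$

On the other hand, averaging (7) over the subsamples of least radius gives $R_\gamma\subset O_\gamma+3r(\gamma)\mathbb B$. Each point of $R_\gamma$ is thus within $3r(\gamma)$ of its projection, which belongs to $J_\gamma$. By (1),

$$M_E(\gamma)\subset R_\gamma+(r_E(\gamma)+r(\gamma))\mathbb B\subset J_\gamma+5r_E(\gamma)\mathbb B .$$

As $5<\kappa$, we obtain $d_H(J_\gamma,M_E(\gamma))\le\kappa r_E(\gamma)$.

Let $\gamma\uparrow\alpha$ with $\gamma<\alpha$. The decreasing compact sets $J_\gamma$ converge in $d_H$ to $T_f(\tilde{\mathbf y})_\alpha$, and both $M_E$ and $r_E$ are left-continuous. This proves the first inequality in (2).

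Now fix $\alpha$ and omit it from the notation. Let $F\subsetneq E$ have $\ell\ge h-f$ elements. Since $M_E=\frac\ell hM_F+\frac{h-\ell}hM_{E\setminus F}$,

$$d_H(M_F,M_E)=\frac{h-\ell}h\,d_H(M_F,M_{E\setminus F})\le\frac fh\Delta_E .$$

For a unit vector $\mathbf u$, put $\xi_i=s_{\tilde y_i}(\alpha,\mathbf u)-s_{\bar y_E}(\alpha,\mathbf u)$. These numbers sum to zero over $E$, so the Cauchy–Schwarz inequality gives

$$\Big|\frac1\ell\sum_{i\in F}\xi_i\Big|=\Big|\sum_{i\in E}\Big(\frac{\mathbf 1_F(i)}\ell-\frac1h\Big)\xi_i\Big|\le\sqrt{\frac{h-\ell}\ell}\,\sigma_E\le\sqrt{\frac f{h-f}}\,\sigma_E .$$

This completes (2). The triangle inequality also gives

$$r_E(\alpha)\le\frac1{h-f}\sum_{i\in E}d_H((\tilde y_i)_\alpha,M_E(\alpha)).$$

Taking $L^q$ norms yields (3), since $\mathbf d_q(\tilde y_i,\bar y_E)\le\operatorname{diam}_q(E)$ for $i\in E$.

The last assertion follows from the standard two-point example (see Allouah et al., 2023). Take $h$ copies of $\{\mathbf 0\}$ and $f$ copies of $\{\mathbf e_1\}$. Any of the bounds, applied to the zeros, forces the estimate to be $\{\mathbf 0\}$. For a set $E$ containing all copies of $\{\mathbf e_1\}$, the error is then $f/h$. The three quantities multiplying $\kappa$ in (2) also equal $f/h$. ∎

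**Proof of Theorem 3.** For (i), choose $E\in\mathcal E$ on which the $\alpha$-levels of the two samples agree, and apply (2) to both samples. Taking norms in $\alpha$, and using $D\le c_2\mathbf d_2$, shows that all the breakdown points in (ii) and (iii) are at least $(f+1)/n$.

For the converse, let $w(\gamma)=1+\max_i\|(\tilde x_i)_\gamma\|$. This function is nonincreasing and left-continuous, so the balls $w(\gamma)\mathbb B$ define a fuzzy set $\tilde W$. It belongs to $\mathcal F_c^2(\mathbb R^p)$ if the sample does. Replace $f+1$ observations by $t\tilde W$. We claim that, for large $t$, every level of the estimate contains a ball of radius $t/h$.

If $f=0$ or $f+1=h$, the claim follows from Remark 1. Otherwise $1\le f\le h-2$, and every $E\in\mathcal E$ contains both replaced and intact observations. Let $\rho_E$ be its radius in the crisp sample having $\mathbb B$ at the replaced positions and $\{\mathbf 0\}$ elsewhere. Deleting one element changes the proportion of balls, so $\rho=\min_E\rho_E>0$.

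Setting the intact $\gamma$-levels equal to $\{\mathbf 0\}$ moves each mean by at most $w(\gamma)$. Hence

$$|r_E(\gamma)-tw(\gamma)\rho_E|\le2w(\gamma).$$

If $t\rho\ge6$, it follows that, for all $E$ and $\gamma$,

$$r(1)\le w(1)(t\rho+2)\le2w(\gamma)(t\rho-2)\le2r_E(\gamma).$$

By (1), $R_1\subset M_E(\gamma)+3r_E(\gamma)\mathbb B$. Thus $R_1\subset O_1$, and $R_1$ is contained in every level of the estimate. Every $M_E(1)$ contains a ball of radius $t/h$, and so does $R_1$. This proves the claim.

The widths of the contaminated estimate thus tend to infinity uniformly in level and direction, whereas the levels of $T_f(\tilde{\mathbf x})$ are uniformly bounded for $\alpha\ge1/2$. The $L^1$ distance between their support functions diverges, and hence so do $D$ and every $\mathbf d_q$. This proves (iii). Applying the same argument to a constant sample proves (ii). ∎

**Proof of Theorem 4.** Let $Z_i=\sup_\alpha\|(\mathcal X_i)_\alpha\|$, and let $\bar Z_n$ and $\bar{\mathcal X}_n$ be the sample means. Deviations of the support functions from their mean sum to zero. Hence, for $\#F\ge n-2f_n>0$ and $L\in\mathbb N$,

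$$\mathbf d_\infty(\bar{\mathcal X}_F,\bar{\mathcal X}_n)\le\frac1{\#F}\sum_{i\notin F}(Z_i+\bar Z_n)\le\eta_{n,L}:=\frac{2f_n(L+\bar Z_n)+\sum_{i\le n}Z_i\mathbf 1_{\{Z_i>L\}}}{n-2f_n}.$$

At each level choose an intact $E\in\mathcal E$. Its radius is at most $2\eta_{n,L}$, so (2) gives

$$\mathbf d_\infty(T_{f_n}(\tilde{\mathbf y}),\bar{\mathcal X}_n)\le(2\kappa+1)\eta_{n,L}$$

for all admissible $\tilde{\mathbf y}$. Almost surely, $\eta_{n,L}\to\mathbb E[Z_1\mathbf 1_{\{Z_1>L\}}]$ for every $L$, and this limit vanishes as $L\to\infty$.

Finally, the strong law of Colubi et al. (1999) states that $\mathbf d_\infty(\bar{\mathcal X}_n,\tilde E(\mathcal X))\to0$ almost surely for independent, identically distributed, integrably bounded convex fuzzy random variables. ∎

**An auxiliary construction.** Let $p\ge2$. Fix the following:

- a partition $B_1,\dots,B_m$ of $\{1,\dots,n\}$, with empty blocks allowed;
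- numbers $L_1,\dots,L_m\ge1$ and an integer $N\ge1$, with $K=2mN$;
- a partition of $(0,1]$ into nonempty left-open, right-closed intervals $I_0,\dots,I_K$, listed from right to left.

Points $\mathbf g_i(t)$, $0\le t\le K$, start at the origin and move in $N$ rounds. In each round the blocks take turns. The points of $B_j$ move by $L_j\mathbf e_1+\mathbf e_2$ in one step and by $-L_j\mathbf e_1$ in the next, while the others stay still. Let $\mathbf v_t$ be the displacement from time $t$ to time $t+1$, and let $j(t)$ be the index of its block.

Put $\mathbf c(t)=\frac t{2m}\mathbf e_2$ and $\varrho=1+\max_jL_j$. Define fuzzy sets by

$$(\tilde y_i)_\alpha=\mathbf g_i(t)+t\varrho\mathbb B,\qquad\tilde C_\alpha=\mathbf c(t)+t\varrho\mathbb B\qquad(\alpha\in I_t).$$

Their levels are nested because no step is longer than $\varrho$. Two facts will be used.

(a) At each time, the second coordinates of $\mathbf c(t)$ and of all the $\mathbf g_i(t)$ lie in a common interval of length one.

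(b) The first coordinate of $\mathbf g_i(t)$ is $L_{j(t)}$ if $t$ is odd and $i\in B_{j(t)}$, and zero otherwise.

**Lemma 2** *Let $T$ be fuzzy translation equivariant, and put $\varepsilon(\alpha)=d_H(T(\tilde{\mathbf y})_\alpha,\tilde C_\alpha)$. For any choice of $\alpha_t\in I_t$,*

$$N\le\varepsilon(\alpha_0)+\varepsilon(\alpha_K)+\sum_{t=0}^{K-1}\frac{\varepsilon(\alpha_t)}{L_{j(t)}}.\tag{8}$$

*Proof.* Call a sequence $V=(V_t)$ of nonempty compact convex sets admissible if $V_t+[-\mathbf v_t,\mathbf 0]\subset V_{t+1}$ for all $t<K$. Such a sequence defines a fuzzy set $\tilde V$ with level $V_t$ on $I_t$. It also defines a sample $\tilde{\mathbf y}^V$ with levels $\mathbf g_i(t)+V_t$. The sample $\tilde{\mathbf y}$ corresponds to $V_t=t\varrho\mathbb B$.

For admissible $V$ and $V'$, we have $\tilde y_i^V+\tilde V'=\tilde y_i^{V'}+\tilde V$ for every $i$. Equivariance gives $T(\tilde{\mathbf y}^V)+\tilde V'=T(\tilde{\mathbf y}^{V'})+\tilde V$. Therefore

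$$\tau_t(\mathbf u)=s_{T(\tilde{\mathbf y}^V)}(\alpha_t,\mathbf u)-s_{V_t}(\mathbf u),\qquad\mathbf u\in\mathbb R^p,$$

does not depend on $V$. This function is continuous and positively homogeneous.

It is also convex. Given $\mathbf u_0\ne\mathbf 0$, choose a rotated copy $P$ of $[-1,1]^p$ with a vertex in direction $\mathbf u_0$. The sequence $V_t=t\varrho P$ is admissible, and $s_{V_t}$ is linear near $\mathbf u_0$. Hence $\tau_t$ is convex near $\mathbf u_0$. It is therefore convex along every segment avoiding the origin. Since $p\ge2$, such segments approximate all segments, and convexity follows by continuity.

Thus $\tau_t$ is the support function of a nonempty compact convex set $A_t$, and $T(\tilde{\mathbf y}^V)_{\alpha_t}=A_t+V_t$ for every admissible $V$. Taking $V_t=t\varrho\mathbb B$ shows that every point of $A_t$ is within $\varepsilon(\alpha_t)$ of $\mathbf c(t)$.

Now take $V_0=\{\mathbf 0\}$ and $V_{t+1}=V_t+[-\mathbf v_t,\mathbf 0]$. Nestedness of the estimate gives $A_t+V_t\subset A_{t+1}+V_{t+1}$. Cancelling $V_t$ through support functions yields

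$$A_t\subset A_{t+1}+[-\mathbf v_t,\mathbf 0].$$

We can thus choose successively $\mathbf a_t\in A_t$ with $\mathbf a_{t+1}=\mathbf a_t+\lambda_t\mathbf v_t$ and $\lambda_t\in[0,1]$. For even $t<K$, the first coordinate gives

$$\lambda_tL_{j(t)}\le\varepsilon(\alpha_t)+\varepsilon(\alpha_{t+1}).$$

The second coordinate gives

$$\sum_{t<K,\ t\text{ even}}\lambda_t=\langle\mathbf a_K-\mathbf a_0,\mathbf e_2\rangle\ge N-\varepsilon(\alpha_0)-\varepsilon(\alpha_K).$$

As $j(t+1)=j(t)$ for even $t$, (8) follows. ∎

**Proof of Theorem 5.** (i) Let $k=\lceil n/2\rceil$. A sample with $k$ copies of $\{t\mathbf e_1\}$ and $n-k$ copies of $\{\mathbf 0\}$ is within $k$ replacements of both constant samples. Hence $2b_k(T,0)\ge t$ for every $t$. Attainment follows from Theorem 3.

(ii) Let $k=\lceil n/(p+1)\rceil$. Suppose that $T$ is computed level by level and that $b=b_k(T,0)$ is finite. Partition the indices into blocks $B_0,\dots,B_p$ of size at most $k$. Take a simplex with vertices $\mathbf w_0,\dots,\mathbf w_p$, and let $P_j$ be the facet opposite $\mathbf w_j$.

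For each $j$, define a sample as follows. Above level $1/2$, the observations in $B_l$ equal $\{\mathbf w_l\}$. At and below $1/2$, those in $B_j$ equal $\{\mathbf w_j\}$ and all the others equal $P_j$.

The estimates of these $p+1$ samples have a common core. The $1/2$-level of the $j$th estimate is also that of the estimate of a crisp sample within $k$ replacements of $(P_j,\dots,P_j)$. It therefore lies in $P_j+b\mathbb B$. By nestedness, a point of the common core is within $b$ of every facet. The facets have empty intersection, so this is impossible once the simplex is sufficiently dilated.

For attainment, let $k=\lceil n/(p+1)\rceil-1$ and put

$$H_\alpha=\bigcap_{\#E=n-k}\operatorname{conv}\bigcup_{i\in E}(\tilde y_i)_\alpha .$$

Take any points $\mathbf z_i\in(\tilde y_i)_\alpha$. Since $(p+1)k<n$, any $p+1$ of these index sets share an index. By Helly's theorem, all the sets $\operatorname{conv}\{\mathbf z_i:i\in E\}$ have a common point, and it lies in $H_\alpha$. For each $E$, the convex hulls in the definition are nested and left-continuous in $\alpha$. Hence the $H_\alpha$ are the levels of a fuzzy set.

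Fix $E$ and $j\in E$, and let $\Delta$ be the Hausdorff diameter of the $\alpha$-levels in $E$. Clearly $H_\alpha\subset(\tilde y_j)_\alpha+\Delta\mathbb B$. Given $\mathbf z\in(\tilde y_j)_\alpha$, the points $\mathbf z_i$, $i\in E$, can be chosen within $\Delta$ of $\mathbf z$. The common point is then also within $\Delta$ of $\mathbf z$. Thus $d_H(H_\alpha,(\tilde y_j)_\alpha)\le\Delta$. This defines a location estimator with $b_k(H,\Delta)\le2\Delta$.

(iii) For $p=1$, take the medians of the left and of the right endpoints at each level, with the midpoint convention. This estimator is fuzzy translation equivariant. Each median lies in the range of any strict majority of the values, so its levelwise breakdown point is $\lceil n/2\rceil/n$.

Let $p\ge2$, and suppose that $T$ is equivariant and $b=b_1(T,1)$ is finite. Use the auxiliary construction with $m=n$, singleton blocks and $L_j=N$. Define $\tilde{\mathbf x}$ in the same way as $\tilde{\mathbf y}$, but with the first coordinate of every $\mathbf g_i(t)$ set to zero. By (b), $\tilde{\mathbf y}\in\mathcal N_1(\tilde{\mathbf x})$. By (a), the fuzzy sets $\tilde x_1,\dots,\tilde x_n,\tilde C$ have $\mathbf d_\infty$-diameter at most one.

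Replacing the $\tilde x_i$ by $\tilde C$ one at a time gives $\mathbf d_\infty(T(\tilde{\mathbf x}),\tilde C)\le nb$. Hence $\varepsilon\le(n+1)b$, and (8) becomes

$$N\le(n+1)(2+2n)\,b .$$

This is false for large $N$. ∎

**Proof of Theorem 6.** Suppose that $mk<n$. Let $E_j$ be a subset of size $n-k$ with least $\mathbf d_{q_j}$-diameter, ties being broken in a fixed order. Let $T$ be the mean over the nonempty set $\bigcap_jE_j$. Fuzzy translations preserve diameters, so $T$ is equivariant. Since $2k<n$, every $E$ of size $n-k$ meets $E_j$, and

$$\mathbf d_{q_j}(T(\tilde{\mathbf y}),\bar y_E)\le\operatorname{diam}_{q_j}(E_j)+\operatorname{diam}_{q_j}(E)\le2\operatorname{diam}_{q_j}(E).$$

Conversely, suppose that $mk\ge n$ and that (4) holds. Use the auxiliary construction with $m$ blocks of size at most $k$. Put $\zeta_j=1/q_j$ and, for a large $\Lambda$,

$$L_j=\Lambda^{4-\zeta_j^2},\qquad\delta_j=\Lambda^{2\zeta_j-4}.$$

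Then

$$L_l\delta_l^{\zeta_j}=\Lambda^{(2-\zeta_j)^2-(\zeta_j-\zeta_l)^2}.\tag{9}$$

For $0<t<K$, give $I_t$ the length $\delta_{j(t)}/N$. Divide the remaining length equally between $I_0$ and $I_K$. For large $\Lambda$, both have length at least $1/4$.

By (a) and (b), every $i\notin B_j$ satisfies

$$\mathbf d_{q_j}(\tilde y_i,\tilde C)\le\mu_j:=1+\max_{l\ne j}L_l\delta_l^{\zeta_j}.$$

Applying (4) to a set $E$ disjoint from $B_j$ gives $\|\varepsilon\|_{q_j}\le(2b+1)\mu_j$.

Now average (8) over each $\alpha_t\in I_t$. The three terms involving $I_0$ and $I_K$ contribute at most $12\|\varepsilon\|_1\le12(2b+1)\mu_1$. The other intervals with $j(t)=j$ have total length at most $2\delta_j$. By Hölder's inequality, they contribute at most

$$\frac N{L_j\delta_j}(2\delta_j)^{1-\zeta_j}\|\varepsilon\|_{q_j}\le\frac{2N(2b+1)\mu_j}{L_j\delta_j^{\zeta_j}}.$$

Divide by $N$ and let $N\to\infty$ with $\Lambda$ fixed. This gives

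$$1\le2(2b+1)\sum_{j=1}^m\frac{\mu_j}{L_j\delta_j^{\zeta_j}}.$$

The $\zeta_j$ are distinct points of $[0,1]$, so by (9) the right-hand side tends to zero as $\Lambda\to\infty$. This is a contradiction. ∎
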